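# On-line Learning with Loss Constraints when the Order of the Examples Is Ignored

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic on-line learners that must keep their numbers of false positive and false negative mistakes within a given constraint, and whose predictions do not depend on the order of the past examples. Suppose that such a learner is wanted for constraint $D$ on every finite target class on which an unrestricted learner can satisfy constraint $C$. This is possible if a single linear constraint lies between $C$ and $D$. We prove the converse, up to $O(\sqrt t)$ mistakes of each kind, where $t$ is the largest number of mistakes that $C$ allows.

Helmbold, Littlestone and Long lose a factor of two when they replace separate limits on the two kinds of mistakes by one linear constraint. We show that, in the worst case, deterministic order-independent learners cannot improve this factor. If a fixed limit $l$ on false negatives must be kept exactly, the factor lost in false positives tends to $l+1$ as the limit on false positives grows. We also determine how many states of additional memory are needed, in the worst case, to keep two separate limits exactly.

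## 1 Introduction

This paper concerns the version of the mistake-bound model [Lit88] introduced by Helmbold, Littlestone and Long [HLL00]. An unknown target $f$ belongs to a known class $F$ of $\{0,1\}$-valued functions. In each trial,

1. the learner is shown an instance $x$,
2. it predicts 0 or 1, and
3. it is told $f(x)$.

Write $M_+$ for the number of wrong predictions of 1 (false positives) and $M_-$ for the number of wrong predictions of 0 (false negatives). The learner must keep $(M_+,M_-)$ within a given set, called the constraint. The algorithm *SCS* of [HLL00] does this whenever it can be done.

Algorithm *SCS* differs from its predecessors in that it keeps score. The Halving Algorithm and the Standard Optimal Algorithm [Lit88] look only at the set of targets that are still consistent, whereas *SCS* also looks at how many mistakes of each kind it has made. It is remarked in [HLL00] that the older algorithms rely on the constraints being totally ordered. We ask how well a learner can do without the score.

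Call a learner *order-independent* if its prediction is determined by the current instance and the multiset of past examples. The two older algorithms have this property. So do Vovk's algorithm [Vov90], Bayesian prediction with any prior and threshold, and any method that refits a hypothesis to the unordered data in each trial. Such a learner may store every example and compute without limit. Its difficulty is that the mistakes it has made depend on the order in which those examples arrived.

For a single linear constraint $aM_++bM_-\le v$, order independence costs nothing. For other constraints one can try to substitute a linear one. Theorem 28 of [HLL00] shows that a conjunction of linear inequalities with positive limits can be handled in this way if the limits are doubled. For example, $M_+/k+M_-/l\le2$ lies between the constraint $M_+\le k,\ M_-\le l$ and its double. One might expect some other order-independent rule, designed for the class and constraint at hand, to do much better.

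Our main result (Theorem 2, in Section 2) says that in the worst case linear substitution is essentially all that is possible. Let $C$ and $D$ be any finite, downward-closed constraints. Suppose that every finite class on which $C$ can be guaranteed has a deterministic order-independent learner guaranteeing $D$. Then, once $C$ is tightened by $10\lceil\sqrt t\rceil$ mistakes of each kind, a single linear constraint lies between it and $D$. Here $t$ is the largest value of $M_++M_-$ in $C$.

In Section 3 we specialize to classes on which $M_+\le k$ and $M_-\le l$ can be guaranteed. We ask which limits $K$ and $L$ a deterministic order-independent learner can meet on all such classes.

- When $k$ and $l$ grow in proportion, the boundary is asymptotically $k/K+l/L=1$. For $k=l$, the best common limit is between $2k-18$ and $2k$.
- If $L=l$ is required and $k\ge4l+6$, the best $K$ is between $(l+1)(k-4l-5)$ and $(l+1)k$. The babysitter of [HLL00], who may omit only two necessary calls, can thus be driven to about three times as many unnecessary calls as one who keeps score.
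- Suppose that $k\ge l\ge1$ and that the learner also has a register with $m$ states. Then $m=l+1$ is necessary and sufficient for meeting the original limits. For $k=l$, a register with $o(k)$ states still loses a factor of at least $3/2-o(1)$.

Independence of order has a long history in inductive inference, where the question is which languages can be identified in the limit (see Lange and Zeugmann [LZ96]). Constraints on two kinds of mistakes were recently studied by Balcan et al. [BBF+26]. They give optimal learners for a linear cost and for a budget on one kind of mistake. The latter learner, like *SCS*, tracks its remaining budget.

The closest earlier result that we know is due to Colcombet, Fijalkow and Horn [CFH24]. They show that the memory needed for a safety objective, on game graphs of finite degree, is the width of the inclusion order on its residual objectives. Our upper bounds are instances of this principle, and we do not claim them as new. Their lower bound uses game graphs in which the available moves can be prescribed. In learning, every instance is available in every trial, and either prediction may be made. Their theorem also concerns one objective, whereas we ask how far an objective must be relaxed. For the result on registers we use a lower bound of Wang [Wan24] on approximate counting.

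We do not know whether the $O(\sqrt t)$ term can be removed, nor the exact factor lost with a small register of more than one state. We do not treat randomized learners.

## 2 General Constraints

### 2.1 Definitions and Notation

Let $\mathbf Z_{0+}$ be the set of non-negative integers, and let $[n]=\{1,\dots,n\}$. Pairs are compared coordinatewise.

A *constraint* is a finite, downward-closed subset of $\mathbf Z_{0+}^2$. For a non-empty constraint $C$, put $\|C\|=\max\{x+y:(x,y)\in C\}$. As in [HLL00], we use the following constraints, in which $(x,y)$ ranges over $\mathbf Z_{0+}^2$:

$$
\begin{aligned}
ADJ(C,i,j)&=\{(x,y):(x+i,y+j)\in C\},\\
RECT(k,l)&=\{(x,y):x\le k,\ y\le l\},\\
LIN_{(a,b)}(v)&=\{(x,y):ax+by\le v\}\qquad(a,b>0).
\end{aligned}
$$

A constraint of the last form is a *single linear constraint*.

All target classes are non-empty and have finite domains. All learners are deterministic. A learner *guarantees* $C$ on $F$ if $(M_+,M_-)\in C$ for every target in $F$ and every finite sequence of instances. We write $\mathrm{EGuar}(C,F)$ if some learner does so. This property passes to non-empty subclasses, and it is false when $C$ is empty.

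An *example* is an instance together with its label. The *version space* is the set of targets consistent with the examples seen so far. A learner that uses only the version space and the current instance is order-independent.

For non-empty constraints $C$ and $D$, we write $C\rightsquigarrow D$ if every class $F$ with $\mathrm{EGuar}(C,F)$ has an order-independent learner that guarantees $D$ on $F$. This learner may depend on $F$, $C$ and $D$.

We use one fact from [HLL00]. It follows by considering what a learner predicts when $x$ is the first instance.

**Lemma 1** ([HLL00, Theorem 1]) *Suppose that $\mathrm{EGuar}(C,V)$, and that an instance $x$ splits $V$ into non-empty classes $V_0$ and $V_1$ according to the value at $x$. Then $\mathrm{EGuar}(ADJ(C,1,0),V_0)$ or $\mathrm{EGuar}(ADJ(C,0,1),V_1)$.*

### 2.2 What order-independent learners can guarantee

The following is our main theorem.

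**Theorem 2** *Let $C$ and $D$ be non-empty constraints, and let $s=10\lceil\sqrt{\|C\|}\rceil$.*

*(a) If $C\subseteq\Lambda\subseteq D$ for some single linear constraint $\Lambda$, then $C\rightsquigarrow D$.*

*(b) If $C\rightsquigarrow D$, then $ADJ(C,s,s)\subseteq\Lambda\subseteq D$ for some single linear constraint $\Lambda$.*

Part (a) uses the weighted form of the Standard Optimal Algorithm.

**Proof of Theorem 2(a)** Let $\Lambda=LIN_{(a,b)}(v)$, and suppose that $\mathrm{EGuar}(C,F)$. For non-empty $V\subseteq F$, let $\lambda(V)$ be the least $u$ with $\mathrm{EGuar}(LIN_{(a,b)}(u),V)$. Thus $0\le\lambda(V)\le\lambda(F)\le v$.

Let $V$ be the version space and $x$ the current instance. If all members of $V$ agree at $x$, predict their value. Otherwise Lemma 1 gives $\lambda(V_0)\le\lambda(V)-a$ or $\lambda(V_1)\le\lambda(V)-b$. Predict 1 if the first inequality holds, and 0 otherwise. The quantity $aM_++bM_-+\lambda(V)$ never increases, so this learner guarantees $\Lambda$. □

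The remainder of this section proves part (b).

### 2.3 Target classes built from partial orders

Our classes are assembled from *blocks*. A block has a set of possible *contents* and a set of *tests*, and each content gives each test a value in $\{0,1\}$. A block also has a *menu* of one or two pairs. Let $Q$ be a positive integer. There are three kinds of blocks.

- A *positive block* of length $w\ge0$ has contents $\xi\in[Q]^w$ and tests $(r,c)\in[w]\times[Q]$. The value of $(r,c)$ is 0 exactly when $\xi_r=c$. The menu is $\{(w,0)\}$.
- A *negative block* of length $h\ge0$ is defined in the same way, with the values 0 and 1 exchanged. The menu is $\{(0,h)\}$.
- A *choice block* of type $(w,h)$, where $w,h\ge1$, has as contents the binary strings with $w$ zeros and $h$ ones. Test $r\in[w+h]$ has the value of the $r$th bit. The menu is $\{(w,0),(0,h)\}$.

Positive and negative blocks are called *forcing*. If $(w,0)$ is on a block's menu, every content has exactly $w$ tests of value 0. If $(0,h)$ is on the menu, every content has exactly $h$ tests of value 1.

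The idea can be seen with one block of each kind. Arrange that working through either forcing block gives away the content of the other. A learner then needs to pay only for the one that comes first. If it keeps score, it can pay for a later choice block with the other kind of mistake. An order-independent learner, having seen both forcing blocks, does not know which one it paid for. We now develop this idea for an arbitrary partial order.

A *scheme* $P$ is a finite partially ordered set of blocks. For $e\in P$, put ${\uparrow}e=\{e':e'\ge e\}$. The class $F(P,Q)$ has a target $f_\omega$ for each assignment $\omega$ of contents to all blocks. Its instances are the triples $(e,\gamma,\tau)$, where $\tau$ is a test of $e$ and $\gamma$ assigns contents to the blocks outside ${\uparrow}e$. We define

$$
f_\omega(e,\gamma,\tau)=
\begin{cases}
\text{the value of $\tau$ under $\omega_e$}&\text{if $\omega$ agrees with $\gamma$,}\\
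1&\text{otherwise.}
\end{cases}
$$

A label 0 therefore reveals the contents of all blocks outside ${\uparrow}e$.

Suppose that the members of a chain $e_1<e_2<\cdots$ are presented one at a time, and that a pair must be selected from each menu as it arrives. We say that $P$ is *payable within* a constraint if some selection rule keeps the sum of the selected pairs in that constraint, for every chain.

Let $\eta(P)$ be the largest $r$ for which there are blocks $e_1,\dots,e_r$, not necessarily comparable, with

$$
P\supsetneq{\uparrow}e_1\supsetneq{\uparrow}e_1\cap{\uparrow}e_2\supsetneq\cdots\supsetneq{\uparrow}e_1\cap\cdots\cap{\uparrow}e_r.
$$

Clearly $\eta(P)\le|P|$.

**Lemma 3** *If $P$ is payable within $ADJ(C,\eta(P),0)$, then $\mathrm{EGuar}(C,F(P,Q))$ for every $Q$.*

**Proof** The learner maintains an upward-closed set $U$, initially $P$, and knows the contents of the blocks outside $U$. On an instance that it has seen before, it repeats the label. On a new instance $(e,\gamma,\tau)$ it acts as follows.

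1. If $U\not\subseteq{\uparrow}e$, it predicts 1. A mistake shows that $\gamma$ is correct, and the learner then replaces $U$ by $U\cap{\uparrow}e$.
2. If $U\subsetneq{\uparrow}e$, then $e\notin U$, because $U$ is upward-closed. The learner knows all the relevant contents and predicts correctly.
3. If $U={\uparrow}e$, the learner can check $\gamma$. If $\gamma$ is wrong, it correctly predicts 1. Otherwise we call $e$ *active*. When $e$ first becomes active, the learner passes it to the selection rule. It predicts 1 if the pair selected for $e$ is $(w,0)$, and 0 if it is $(0,h)$.

Case 1 causes at most $\eta(P)$ mistakes, all false positives. Since $U$ only shrinks, the active blocks arrive as an increasing chain. The mistakes made in Case 3 on a block are bounded by the pair selected for it, and the sum of these pairs lies in $ADJ(C,\eta(P),0)$. □

Now fix an order-independent learner $A$ for $F(P,Q)$. Given $\omega$, define the *script* $S_e(\omega)$ to be the sequence of all instances $(e,\gamma,\tau)$ with $\gamma$ correct, labelled by $f_\omega$. The tests are listed in increasing order, lexicographically for forcing blocks. Let $T_e(\omega)$ be the set of examples in the scripts of all blocks $e'<e$.

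If $e'<e$, then $e'$ and all blocks outside ${\uparrow}e'$ lie outside ${\uparrow}e$. Hence $T_e(\omega)$ depends only on the contents outside ${\uparrow}e$.

Let $\mathrm{mis}_e(\omega)$ be the pair of mistake counts of $A$ on $S_e(\omega)$, when the preceding examples are exactly those of $T_e(\omega)$, each shown once. This is well defined by order independence. It depends only on $\omega_e$ and the contents outside ${\uparrow}e$.

**Lemma 4** *If $A$ guarantees $D$, then $\sum_i\mathrm{mis}_{e_i}(\omega)\in D$ for every $\omega$ and every chain $e_1<\cdots<e_r$.*

**Proof** For $i=1,\dots,r$, present the examples of $T_{e_i}(\omega)$ not yet shown, and then present $S_{e_i}(\omega)$. Both $T_{e_i}(\omega)$ and $S_{e_i}(\omega)$ are contained in $T_{e_{i+1}}(\omega)$. Thus the examples preceding $S_{e_i}(\omega)$ are exactly those of $T_{e_i}(\omega)$. The mistake counts of this run are at least the stated sum, and $D$ is downward-closed. □

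The next lemma makes all forcing blocks expensive at once.

**Lemma 5** *Let $Q$ be sufficiently large in terms of $P$ and $D$, and suppose that $A$ guarantees $D$. Then the contents of the forcing blocks can be fixed so that, whatever the contents of the choice blocks, $\mathrm{mis}_e(\omega)$ is at least the pair on the menu of $e$ for every forcing block $e$.*

**Proof** Consider coordinate $r$ of a positive block $e$, and fix all the rest of $\omega$. The examples preceding test $(r,1)$, in $T_e(\omega)$ and in $S_e(\omega)$, do not depend on this coordinate. Call $c\in[Q]$ *anticipated* if $A$ predicts 0 on $(r,c)$ after these examples and after tests $(r,1),\dots,(r,c-1)$ have been labelled 1.

If the coordinate equals $Q$, then $A$ errs on every anticipated $c<Q$. So at most $\|D\|+1$ values are anticipated. If the coordinate has a value $c$ that is not anticipated, then $A$ makes a false positive mistake on $(r,c)$. The same argument applies to negative blocks, with the labels exchanged.

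Let $I$ be the total number of coordinates of forcing blocks, and let $J$ be the number of assignments of contents to the choice blocks. Neither depends on $Q$. Choose the forcing coordinates independently and uniformly. The probability that some coordinate is anticipated, under some assignment to the choice blocks, is at most $IJ(\|D\|+1)/Q$. This is less than 1 for large $Q$. □

**Lemma 6** *Let $\omega$ be an assignment and let $e$ be a choice block of type $(w,h)$. The content of $e$ can be changed so that $\mathrm{mis}_e(\omega)\ge(w,0)$ or $\mathrm{mis}_e(\omega)\ge(0,h)$. The change does not affect $\mathrm{mis}_{e'}(\omega)$ for any $e'<e$.*

**Proof** The set $T_e(\omega)$ does not depend on the content of $e$. After showing it, present the tests of $e$ in order, contradicting each prediction until $w$ zeros or $h$ ones have appeared. These labels extend to a content of $e$. The last assertion holds because $e\in{\uparrow}e'\setminus\{e'\}$. □

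We call this operation *colouring* $e$. The block is *red* if the first inequality holds, and *blue* otherwise. When the blocks of a chain are coloured in increasing order, all their inequalities hold for the final assignment. This remains true if each block is chosen after the earlier colours are known.

### 2.4 Two schemes

Both schemes have an offset $p=(x_0,y_0)\in\mathbf Z_{0+}^2$. They begin with two *initial blocks* $o^+<o^-$, which lie below all other blocks. The first is positive of length $x_0$, and the second is negative of length $y_0$.

The first scheme gives information about $D$ from a single point of $C$.

**Theorem 7** *Let $w,h\ge1$ and $n,n'\ge0$ be integers with $N=n+n'\ge1$. Suppose that $C\rightsquigarrow D$ and*

$$p+(nw+4N+1,\ n'h)\in C.$$

*Then $p+(Nw,0)\in D$ or $p+(0,Nh)\in D$.*

**Proof** Consider the nodes $(i,j)$ with $0\le i\le n$ and $0\le j\le n'$. Besides the initial blocks, the scheme $P$ has the following *grid blocks*. Each has *exit* $(i,j)$.

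| Block | Range | Kind | Entries |
|---|---|---|---|
| $e^+_{i,j}$ | $i\ge1$ | positive, length $w$ | $(i-1,j)$ |
| $e^-_{i,j}$ | $j\ge1$ | negative, length $h$ | $(i,j-1)$ |
| $e^*_{i,j}$ | $i,j\ge1$ | choice, type $(w,h)$ | $(i-1,j)$ and $(i,j-1)$ |

Put $e<e'$ if the exit of $e$ is at most some entry of $e'$. This is a strict partial order, since each entry of a block is below its exit and different from it.

We first check that $P$ is payable within $RECT(x_0+nw,y_0+n'h)$. We keep the sum at most $p+(iw,jh)$ after a block with exit $(i,j)$. When a grid block arrives, the sum so far is then at most $p+(i'w,j'h)$ for one of its entries $(i',j')$. Select $(w,0)$ if the step from this entry to the exit is horizontal, and $(0,h)$ if it is vertical. The selected pair is on the menu, and the bound is maintained.

Next we show that $\eta(P)\le4N+1$. Consider a sequence of intersections as in the definition of $\eta$. At most one of them involves only initial blocks. For any other intersection $U$, let $z=(z_1,z_2)$ be the coordinatewise maximum of the exits of the grid blocks involved. Let $g_1$ and $g_2$ be blocks among these whose exits attain $z_1$ and $z_2$, respectively.

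The set $U$ contains every block that has an entry at least $z$. Conversely, a block of $U$ other than $g_1$ and $g_2$ lies above both of them. It therefore has an entry with first coordinate at least $z_1$, and an entry with second coordinate at least $z_2$. Unless it is the choice block with exit $z$, it has an entry at least $z$. So $U$ consists of a set determined by $z$ and at most three further blocks. It follows that at most four of the intersections have the same $z$. Along the sequence, $z$ is non-zero and non-decreasing, so it takes at most $N$ values. This proves the bound on $\eta(P)$.

Lemma 3 now gives $\mathrm{EGuar}(C,F(P,Q))$. Take $Q$ as in Lemma 5, let $A$ be an order-independent learner guaranteeing $D$, and fix the forcing blocks by that lemma.

If $n=0$ or $n'=0$, then $P$ is a chain of forcing blocks, and Lemma 4 gives the result. Otherwise we walk through the choice blocks, starting at $(1,1)$. At $(i,j)$, colour $e^*_{i,j}$. Move to $(i,j+1)$ if it is red and to $(i+1,j)$ if it is blue. Stop on leaving the grid. The visited blocks form an increasing chain, so their colours are all valid for the final assignment $\omega$.

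Suppose that the walk leaves through the top. Then each row $j\in[n']$ contains a red block $e^*_{i_j,j}$, with $i_1\le\cdots\le i_{n'}$. Take the monotone lattice path from $(0,0)$ to $(n,n')$ whose $j$th vertical step ends at $(i_j,j)$. Use the red block for each vertical step, and the positive block for each horizontal step. Each exit is an entry of the next block, so these $N$ blocks form a chain. Every one of them has $\mathrm{mis}_e(\omega)\ge(w,0)$. Adding the initial blocks and applying Lemma 4 gives $p+(Nw,0)\in D$.

If the walk leaves through the right side, each column $i\in[n]$ contains a blue block, at non-decreasing heights. Use these for the horizontal steps of a lattice path, and use negative blocks for its vertical steps. The same argument gives $p+(0,Nh)\in D$. □

The second scheme shows that $D$ must nearly contain the convex hull of $C$.

**Theorem 8** *Let $w,h\ge1$ and $n,n'\ge0$ be integers with $N=n+n'\ge1$. Suppose that $C\rightsquigarrow D$ and that $C$ contains both*

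$$p+(Nw+4N+1,\ 0)\qquad\text{and}\qquad p+(4N+1,\ Nh).$$

*Then $p+(nw,n'h)\in D$.*

**Proof** Besides the initial blocks, $P$ has three chains:

- positive blocks $e^+_1<\cdots<e^+_N$ of length $w$,
- negative blocks $e^-_1<\cdots<e^-_N$ of length $h$, and
- choice blocks $e^*_1<\cdots<e^*_N$ of type $(w,h)$.

The only relations between these chains are $e^+_i<e^*_j$ and $e^-_i<e^*_j$ for $i<j$.

Apart from initial blocks, a chain in $P$ has at most $N$ members. Its forcing blocks all have the same sign and precede its choice blocks. If its first non-initial block is negative, select $(0,h)$ for all its non-initial blocks. Otherwise select $(w,0)$ for all of them. The sum is at most $p+(0,Nh)$ or at most $p+(Nw,0)$. Also $\eta(P)\le3N+2\le4N+1$, so Lemma 3 gives $\mathrm{EGuar}(C,F(P,Q))$.

Choose $Q$, the learner $A$ and the forcing contents as in the preceding proof. Colour $e^*_1,\dots,e^*_N$ in order. At least $n$ are red or at least $n'$ are blue. In the first case, choose $i\in\{0,\dots,N\}$ so that exactly $n$ of $e^*_{i+1},\dots,e^*_N$ are red. In the chain

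$$e^-_1<\cdots<e^-_i<e^*_{i+1}<\cdots<e^*_N,$$

there are $n$ blocks that contribute at least $(w,0)$, and the other $n'$ contribute at least $(0,h)$. Add the initial blocks and apply Lemma 4. In the second case, use a final segment with exactly $n'$ blue blocks, preceded by positive blocks. □

### 2.5 Finding the linear constraint

In the plane there are only two obstructions to linear separation, one for each of our schemes.

**Lemma 9** *Let $C'$ and $D$ be non-empty constraints, and suppose that no single linear constraint $\Lambda$ satisfies $C'\subseteq\Lambda\subseteq D$. Then one of the following holds for some $\theta\in[0,1]$.*

*(i) There are $c\in C'$ and $d_1,d_2\in\mathbf Z_{0+}^2\setminus D$ with $c\ge\theta d_1+(1-\theta)d_2$.*

*(ii) There are $c_1,c_2\in C'$ and $d\in\mathbf Z_{0+}^2\setminus D$ with $\theta c_1+(1-\theta)c_2\ge d$.*

**Proof** Let $E$ be the finite set of minimal points of $\mathbf Z_{0+}^2\setminus D$. Suppose that the compact convex set of differences $\operatorname{conv}C'-\operatorname{conv}E$ misses the closed non-negative quadrant. By strict separation there are $a,b\ge0$ such that $(a,b)\cdot c<(a,b)\cdot d$ for all $c\in C'$ and $d\in E$. These are finitely many strict inequalities, so we may take $a,b>0$. With $v=\max_{c\in C'}(a,b)\cdot c$, the constraint $LIN_{(a,b)}(v)$ lies between $C'$ and $D$, contrary to hypothesis.

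Thus some point of $\operatorname{conv}C'$ is at least some point of $\operatorname{conv}E$. Move the first as far as possible in direction $(1,1)$ within its hull, and move the second as far as possible in the opposite direction within its hull. Each now lies on a segment joining two, possibly equal, points of its set. Hence

$$\alpha c_1+(1-\alpha)c_2\ \ge\ \beta d_1+(1-\beta)d_2$$

for some $c_1,c_2\in C'$, $d_1,d_2\in E$ and $(\alpha,\beta)\in[0,1]^2$.

This is a system of two linear inequalities in $(\alpha,\beta)$. Its solution set in $\mathbf R^2$ is convex and, being non-empty, unbounded. It meets the unit square, so it meets the boundary of the square. A solution with $\alpha\in\{0,1\}$ gives (i), and one with $\beta\in\{0,1\}$ gives (ii). □

**Proof of Theorem 2(b)** Put $t=\|C\|$, $q=\lceil\sqrt t\rceil$ and $C'=ADJ(C,10q,10q)$. If $C'$ is empty, take any $\Lambda$ with a negative limit. If $t=0$, take $\Lambda=\{(0,0)\}$. So assume that $C'$ is non-empty and $q\ge1$.

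For $c\in C'$, Theorem 7 with $p=c$, $n=w=h=1$ and $n'=0$ shows that $D$ contains a point above $c$. Hence $C'\subseteq D$. It remains to exclude the two alternatives of Lemma 9.

Suppose that (i) holds. The points $d_1$ and $d_2$ are incomparable, since otherwise the smaller would belong to $C'$. Let $p$ be their coordinatewise minimum. After renaming, we have

$$d_1=p+(K,0),\qquad d_2=p+(0,L),\qquad c\ge p+(\theta K,(1-\theta)L)$$

with $K,L\ge1$. In particular $\min\{K,L\}\le t\le q^2$.

Set $N=q$, $w=\lceil K/q\rceil$ and $h=\lceil L/q\rceil$. Let $n=\lfloor\theta q\rfloor$ if $L\le K$, and $n=\lceil\theta q\rceil$ otherwise. Let $n'=q-n$. The count that is rounded up belongs to the smaller of $K$ and $L$, so

$$nw\le\frac{nK}{q}+q\le\theta K+2q,\qquad n'h\le\frac{n'L}{q}+q\le(1-\theta)L+2q.$$

Therefore $p+(nw+4N+1,n'h)\le c+(7q,2q)$, and this point belongs to $C$. Since $Nw\ge K$ and $Nh\ge L$, Theorem 7 puts $d_1$ or $d_2$ in $D$, a contradiction.

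Suppose that (ii) holds. The points $c_1$ and $c_2$ are incomparable, since otherwise $d\in C'$. After renaming, we have

$$c_1=p+(k,0),\qquad c_2=p+(0,l),\qquad d\le p+(\theta k,(1-\theta)l)$$

with $1\le k,l\le t$.

Set $w=\lceil k/q\rceil$, $h=\lceil l/q\rceil$, $n=\lceil\theta q\rceil$ and $n'=\lceil(1-\theta)q\rceil$. Then $w,h\le q$ and $N=n+n'\le q+1$. It follows that

$$Nw\le k+2q-1,\qquad Nh\le l+2q-1,\qquad 4N+1\le4q+5.$$

Since $6q+4\le10q$, both points required by Theorem 8 are in $C$. That theorem gives $p+(nw,n'h)\in D$. This point is at least $d$, which is again a contradiction. □

## 3 Rectangular Constraints

We now consider separate limits on $M_+$ and $M_-$. All limits in this section are non-negative integers.

### 3.1 Relaxing both limits

Corollary 32 of [HLL00] uses a linear constraint to pass from $RECT(k,l)$ to $RECT(2k,2l)$. The next result describes how far any order-independent learner can improve on this.

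**Corollary 10**

*(a) If $\frac{k}{K+1}+\frac{l}{L+1}<1$, then $RECT(k,l)\rightsquigarrow RECT(K,L)$.*

*(b) If $RECT(k,l)\rightsquigarrow RECT(K,L)$, and both $k$ and $l$ exceed $s=10\lceil\sqrt{k+l}\rceil$, then*

$$\frac{k-s}{K+1}+\frac{l-s}{L+1}<1.$$

*(c) If $RECT(k,l)\rightsquigarrow RECT(K,L)$, where $k\ge10$ and $l\ge1$, then $K\ge2k-18$ or $L\ge2l$.*

**Proof** For (a), apply Theorem 2(a) with $a=1/(K+1)$, $b=1/(L+1)$ and $v=ak+bl$.

For (b), Theorem 2(b) supplies $a,b>0$ and $v$ such that

$$0<a(k-s)+b(l-s)\le v,\qquad a(K+1)>v,\qquad b(L+1)>v.$$

Substitute the last two inequalities in the first and divide by $v$.

For (c), apply Theorem 7 with $p=(0,0)$, $n=n'=1$, $w=k-9$ and $h=l$. □

### 3.2 A small limit on false negative mistakes

The $\eta(P)$ extra mistakes in Lemma 3 are all false positives. Theorem 7 therefore remains sharp when only a few false negatives are allowed.

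**Corollary 11** *Let $L\ge l\ge0$ and $n=L+1-l$, and suppose that $k\ge4L+5+n$. Let $K^*$ be the least $K$ with $RECT(k,l)\rightsquigarrow RECT(K,L)$. Then*

$$(L+1)\left\lfloor\frac{k-4L-5}{n}\right\rfloor\ \le\ K^*\ \le\ \frac{(L+1)k}{n}.$$

*In particular, if $L=l$, then $(l+1)(k-4l-5)\le K^*\le(l+1)k$.*

**Proof** The upper bound follows from Corollary 10(a) with $K=\lfloor(L+1)k/n\rfloor$.

For the lower bound, apply Theorem 7 with $p=(0,0)$, $n'=l$, $h=1$ and $w=\lfloor(k-4L-5)/n\rfloor$. Here $N=L+1$, so $(0,Nh)\notin RECT(K^*,L)$. Hence $Nw\le K^*$. □

With $L=l=\lfloor k/8\rfloor$, this gives classes on which *SCS* makes $O(k)$ mistakes, while every order-independent learner that respects the same limit on false negatives can be forced to make $\Omega(k^2)$.

### 3.3 Learners with a register

An *$m$-state learner* has the multiset of past examples and a register with $m$ possible values. Its prediction is a function of the multiset, the register and the current instance. The next register value is a function of these and the label. Thus the 1-state learners are the order-independent learners.

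**Theorem 12** *Let $k\ge l\ge1$.*

*(a) If $\mathrm{EGuar}(RECT(k,l),F)$, then some $(l+1)$-state learner guarantees $RECT(k,l)$ on $F$.*

*(b) There is a class $F$ with $\mathrm{EGuar}(RECT(k,l),F)$ such that, for $1\le m\le l$, an $m$-state learner can guarantee $RECT(K,L)$ on $F$ only if*

$$K+L>k+l+(\sqrt l-\sqrt m)^2.$$

We use a form of Wang's lower bound for approximate counting [Wan24]. The appendix gives his argument with the constants that we need.

**Lemma 13** *Let $1\le m\le l$. A deterministic machine with $m$ states reads $l$ bits, and its transition rule may depend on the position. Then two inputs lead to the same final state although their numbers of ones differ by more than $(\sqrt l-\sqrt m)^2$.*

**Proof of Theorem 12** For (a), let the register hold $M_-$. For $0\le j\le l$, let $\kappa(V,j)$ be the least $k'$ with $\mathrm{EGuar}(RECT(k',l-j),V)$. If the instance does not split the version space $V$, predict the common value. Otherwise apply Lemma 1 to $RECT(\kappa(V,M_-),l-M_-)$. Predict 1 if the first alternative of the lemma holds, and 0 otherwise.

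An empty constraint cannot be guaranteed, so $M_-$ never exceeds $l$. Moreover, $M_++\kappa(V,M_-)$ never increases, and it is initially at most $k$.

For (b), let $Q=2l(k+2l+1)+1$. A target is a pair $(\xi,\sigma)\in[Q]^k\times\{0,1\}^l$. There are three kinds of instances.

- For $r\in[k]$ and $c\in[Q]$, the instance $x^+_{r,c}$ has value 0 exactly when $\xi_r=c$.
- For $k-l<r\le k$ and $c\in[Q]$, the instance $x^-_{r,c}$ has value 1 exactly when $\xi_r=c$.
- For $\gamma\in[Q]^k$ and $r\in[l]$, the instance $y_{\gamma,r}$ has value $\sigma_r$ if $\gamma=\xi$, and value 1 otherwise.

We first give a learner that guarantees $RECT(k,l)$. It predicts correctly whenever the past examples determine the label. In other trials, as long as $\xi$ is not fully known, it predicts 0 on the instances $x^-_{r,c}$ and 1 on the rest. Each mistake reveals a new coordinate of $\xi$, and a false negative reveals one of the last $l$. So this phase has at most $k$ mistakes, of which at most $l$ are false negatives.

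Once $\xi$ is known, at most $l$ further labels are undetermined. On these the learner predicts 1 if $M_+<k$, and 0 otherwise. It makes at most $k+l$ mistakes in all, and it makes a false negative in this phase only when $M_+=k$. Thus both limits hold.

Now let $A$ be an $m$-state learner guaranteeing $RECT(K,L)$. We may assume that $K+L\le k+2l$. The adversary plays $k$ rounds. In round $r$ it picks a sign, presents the $Q$ instances with that sign and index $r$ in order, and then presents those with the other sign, if there are any. In the first $k-l$ rounds the sign is $+$.

We choose the coordinates of $\xi$ successively. Once $\xi_1,\dots,\xi_{r-1}$ are fixed, the set of examples preceding round $r$ is the same for all choices of signs. Consider a register value that can occur at this point, and a sign for round $r$. As in Lemma 5, at most $K+L+1$ values of $\xi_r$ are anticipated. Since $Q>2m(K+L+1)$, we can choose a value that is not anticipated for any of these register values and signs. With this $\xi$, each round with sign $+$ causes a false positive, and each round with sign $-$ causes a false negative.

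During the last $l$ rounds, the register behaves as a machine reading the signs. By Lemma 13, two sequences of $l$ signs, with $j$ and $j'$ plus signs, lead to the same register value, where $j-j'>(\sqrt l-\sqrt m)^2$. They also lead to the same set of examples.

Finish both runs by presenting $y_{\xi,1},\dots,y_{\xi,l}$ and contradicting every prediction. The learner behaves identically in the two runs, making, say, $u$ further false positives and $l-u$ further false negatives. The first run gives

$$K\ge(k-l)+j+u,$$

and the second gives

$$L\ge(l-j')+(l-u).$$

Adding these inequalities completes the proof. □

## A Appendix

### A.1 Proof of Lemma 13

We use the potential argument of [Wan24]. Call the number of ones in a string its *weight*. For $0\le r\le l$ and an integer $x\ge0$, let $I_r(x)$ be the largest weight of a string of length $r$ that reaches the same state as some string of length $r$ and weight at most $x$.

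We have $I_r(x)\ge x$ for $x\le r$. Appending a common bit to two strings shows that

$$I_{r+1}(x)\ge I_r(x),\qquad I_{r+1}(x+1)\ge I_r(x)+1.$$

Furthermore, $I_{r+1}(x+1)=I_{r+1}(x)$ unless $x+1$ is the least weight of a string of length $r+1$ reaching some state. One state has least weight 0, so there are at most $m-1$ exceptional values of $x$. For all other values, $I_{r+1}(x)\ge I_r(x)+1$.

Let $R=\lceil\sqrt{lm}\rceil$, so that $m\le R\le l$, and put

$$\Phi_r=\sum_{x=0}^{R-1}\bigl(I_r(x)-x\bigr).$$

Then $\Phi_{R-1}\ge0$ and $\Phi_{r+1}\ge\Phi_r+R-m+1$. Consequently some $x$ satisfies

$$I_l(x)-x\ \ge\ (l-R+1)\,\frac{R-m+1}{R}\ >\ \bigl(l-\sqrt{lm}\bigr)\Bigl(1-\sqrt{m/l}\Bigr)=(\sqrt l-\sqrt m)^2.$$

The two strings in the definition of $I_l(x)$ are the required inputs. □
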